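# Mixing Robust and Average Costs Is Harder Than Either: Exact Approximation Thresholds for Symmetric Submodular Partitioning into a Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Iyer, Wang, Bai and Bilmes score a partition by $1-\lambda$ times its largest block cost plus $\lambda$ times its average block cost. They approximate this score by combining algorithms for $\lambda=0$ and $\lambda=1$, which loses a factor of up to $\sqrt m$ for $m$ blocks even when both extremes are solved exactly. We show that a loss of this order is unavoidable.

Let the cost be one symmetric submodular function, given by a value oracle, and fix the number $m\ge3$ of nonempty blocks. Both extremes can then be approximated arbitrarily well in polynomial time. We prove that the approximation threshold of the mixture is exactly

$$\left(1-\frac{\lambda(1-\lambda)}{m(1-\lambda)+2\lambda}\cdot\max_{k\in\{2,\dots,m-1\}}\frac{(k-1)(m-k)}{k}\right)^{-1}.$$

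Every larger factor is achievable in deterministic polynomial time, and every smaller factor needs exponentially many queries. The threshold exceeds $1$ for all $0<\lambda<1$, and its peak is asymptotic to $\frac{\sqrt2-1}{2}\sqrt m$.

In the same model we determine the exact threshold for every symmetric norm of the block costs. Among ordered weighted norms, precisely the tail averages admit an approximation scheme. We also give a tight bound on combining the extremes for monotone functions, for a discrete range of parameters.

## 1 Introduction

A partition of a finite set $V$ into $m$ blocks is usually judged by its worst block or by its average block. Wei et al. [1] introduced objectives that lie between the two. Write $\bar\lambda=1-\lambda$. With one cost function $f$ for all blocks, their minimization problem takes the form

$$\textbf{Problem M:}\qquad \min_{\pi\in\Pi}\Big[\bar\lambda\max_i f(A_i^\pi)+\frac\lambda m\sum_{j=1}^m f(A_j^\pi)\Big].$$

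Their general method, **CombSlbSmp**, runs an $\alpha$-approximation for $\lambda=0$ and a $\beta$-approximation for $\lambda=1$, and keeps the better partition. Theorem 10 of [1] gives it the factor

$$\min\{m\alpha/\Lambda,\ \beta\Lambda\},\qquad\text{where }\Lambda=m\bar\lambda+\lambda. \tag{1}$$

The proof uses only that costs are nonnegative. For $\alpha=\beta=1$, the factor is $1$ at both ends and reaches $\sqrt m$ in between. Is this a weakness of the method, or can a mixture be harder than both of its ingredients?

For the monotone functions of [1], the question is obscured because the robust extreme is already hard to approximate. We therefore turn to the other standard class of clustering costs, where that extreme is easy. A function is *symmetric* if $f(A)=f(V\setminus A)$ for all $A$. Graph cuts, hypergraph cuts and mutual information are symmetric submodular functions [8].

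Except in Theorem 6, we make the following assumptions.

- The function $f$ is symmetric and submodular, with $f(\emptyset)=0$. It is therefore nonnegative.
- We access $f$ through a value oracle, and arithmetic has unit cost.
- The number $m\ge3$ is fixed while $n=|V|$ grows.
- The set $\Pi$ consists of the partitions into $m$ *nonempty* blocks.

It is convenient to solve a more general problem:

$$\textbf{Problem N:}\qquad \min_{\pi\in\Pi}\ N\big(f(A_1^\pi),\dots,f(A_m^\pi)\big).$$

Here $N$ is a *symmetric norm*, meaning that it is unchanged by permuting coordinates or changing their signs. Such a norm is monotone on nonnegative vectors. We assume that $N$ can be evaluated at unit cost. Problem M is the case $N_\lambda=\bar\lambda\|\cdot\|_\infty+\frac\lambda m\|\cdot\|_1$.

Section 2 determines the threshold of Problem N. Section 3 evaluates it for Problem M and compares it with (1). Section 4 treats other interpolations between the extremes, and Section 5 concludes. Proofs are in the Appendix.

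### 1.1 Special Cases and Related Previous Work

**The robust case.** For monotone functions, Svitkina and Fleischer [3] proved a query lower bound by hiding a random partition. Wei et al. [1] adapted it to rule out factors below $m$. For symmetric functions, Chandrasekaran and Chekuri [2] find an exact optimum in time $n^{O(m^2)}$.

**The average case.** For symmetric functions, greedy splitting gives the factor $2-2/m$ [4]. When $m$ is part of the input, no constant below $2$ is achievable with polynomially many queries [7]. For fixed $m$, one can guess an element of each block and apply the algorithm of Chekuri and Ene [5], which gives $3/2-1/m$. Liu, Shi and Xu [6] recently extended exact solvability to $m\le6$.

**The mixed case.** The guarantee (1) applies, with $\alpha=1$ by [2]. We know of no published lower bound for Problem M with symmetric $f$ and fixed $m$. Graph cuts cannot supply one, because their near-minimum $m$-cuts can be enumerated in polynomial time [11].

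| Problem M, symmetric $f$, fixed $m$ | Approximation factor |
|---|---|
| $\lambda=0$ [2] | $1$ |
| $\lambda=1$, $m\le6$ [6] | $1$ |
| $\lambda=1$ [5] | $3/2-1/m$ |
| $0<\lambda<1$, CombSlbSmp [1] | $\min\{m/\Lambda,\ \beta\Lambda\}$ |
| $0\le\lambda\le1$, MergeSplit* | $(1+\epsilon)\rho(N_\lambda)$ |
| $0\le\lambda\le1$, Hardness* | $\rho(N_\lambda)$ |

*Table 1. Starred results are proved here. The number $\rho(N_\lambda)$ is the threshold displayed in the abstract.*

### 1.2 Our Contributions

We define a number $\rho(N)$ by a maximization over at most $m$ real variables. We prove that it is the exact threshold of Problem N, for every symmetric norm and every fixed $m\ge3$ (Theorems 1 and 3).

For Problem M we obtain a closed form (Theorem 4). It shows that, for $\alpha=\beta=1$, no polynomial-query algorithm improves (1) by more than a factor of $5$. For each fixed $\lambda<1$, the possible improvement vanishes as $m$ grows.

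Two further results go beyond this model. For $m=3$, the threshold also holds for explicit hypergraphs under the Small Set Expansion Hypothesis (Theorem 5). For one monotone function, CombSlbSmp makes optimal use of the two extreme solutions whenever $m\alpha/\Lambda$ is an integer at most $m$ (Theorem 6).

Several ingredients come from earlier work.

- The hidden partition in the lower bound is that of Svitkina and Fleischer [3]. We symmetrize it in the standard way and surround it with blocks that put the two extremes in conflict.
- Identifying blocks by minimum cuts between a few guessed terminals is due to Goldschmidt and Hochbaum [9] and to Chandrasekaran and Chekuri [2].
- From [2] we also take the idea that a block needing many terminals yields a cheap partition.
- Uncrossing by posimodularity appears in [10].

The new algorithmic step merges two blocks that terminals cannot separate and cuts a computable block from their union, at almost no increase in total cost. This step is what makes the two bounds meet exactly.

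## 2 General Symmetric Partitioning (Problem N)

Notation: $c^{\times k}$ denotes $k$ copies of $c$, and $\mathbf 1$ is the all-ones vector.

A *profile* consists of an integer $0\le r\le m-2$ and real numbers $0\le a_1\le\dots\le a_r\le b$ and $h\ge0$, with $b+h>0$. Put $k=m-r$ and define

$$x=\big(a_1,\dots,a_r,\ (b+h/k)^{\times k}\big),$$

$$y_t=\big(a_1,\dots,a_t,\ b^{\times(m-t-1)},\ b+\min\{h,\,a_1+\dots+a_t\}\big),\qquad 0\le t\le r.$$

The threshold will be

$$\rho(N)=\sup_{\text{profiles}}\ \frac{\min_{0\le t\le r}N(y_t)}{N(x)}. \tag{2}$$

Taking $r=h=0$ shows that $\rho(N)\ge1$.

The vector $x$ describes a hidden optimum. It has $r$ cheap blocks, and $k$ blocks that each pay a base cost $b$ and share a further load $h$ evenly. An algorithm can find the cheap blocks but cannot discover how to share the load. If it keeps $t$ cheap blocks, the load they create falls on a single block, and the result is $y_t$.

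### 2.1 Hardness

**Theorem 1.** *For every symmetric norm $N$ and every $0<\rho'<\rho(N)$, there is $c>0$ such that the following holds for all large $n$. Every randomized algorithm for Problem N that makes at most $\exp(cn)$ value queries has an $n$-element instance on which it achieves the factor $\rho'$ with probability at most $\exp(-cn)$.*

The theorem needs no complexity assumption, and the algorithm may compute without limit between queries.

### 2.2 Approximation Algorithm

**MergeSplit.** The algorithm keeps the union $W$ of the finished blocks and the set $I$ of unfinished indices. In each round it guesses disjoint nonempty terminal sets $K_l\subseteq V\setminus W$ for $l\in I$.

An *$l$-set* is a set that contains $K_l$ and avoids $W$ and all other terminals. A cheapest $l$-set, with any further elements forced in or out, is found by one submodular function minimization [13].

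Put $q=2m-2$. Given indices $i\ne j$ and a set $D$ of $q$ elements, compute

- a cheapest $i$-set $Y$ containing $D$, and
- for each $v\in D$, a cheapest $j$-set $X_v$ with $X_v\cap D=\{v\}$.

Then define

$$X_0=\bigcup_{v\ne v'}(X_v\cap X_{v'})\ \cup\ \bigcup_v(X_v\setminus Y),\qquad Q_v=X_v\setminus X_0. \tag{3}$$

We call the sets $Q_v$ *atoms* and write $Q_E=\bigcup_{v\in E}Q_v$.

> **Algorithm 1: MergeSplit**
>
> Input: $f,V,m,N$ and $0<\epsilon\le1$. Let $L=\lceil24m^4/\epsilon\rceil$.
>
> Run Steps 1–4 for every sequence of guesses. Discard branches that are undefined or do not produce a member of $\Pi$.
>
> 1. Set $W=\emptyset$ and $I=\{1,\dots,m\}$.
> 2. While $|I|\ge2$, guess terminal sets of total size at most $m+qL$, and guess one of two moves.
>    - **Recover.** For each ordered pair $i\ne j$ in $I$, guess a set $D_{ij}$ with $|D_{ij}|<q$ and a threshold $\tau_{ij}$. Let $R_{ij}$ be the union of the $j$-sets that avoid $D_{ij}$ and cost at most $\tau_{ij}$. Set $B_j=\bigcap_{i\in I\setminus\{j\}}R_{ij}$ for all $j\in I$, and go to Step 4.
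>    - **Split.** Guess $i\ne j$ in $I$, a set $D$ of size $q$, and a subset $E\subset D$ of size $m-1$. Compute (3) and set $B_j=Q_E$. Add $B_j$ to $W$ and remove $j$ from $I$.
> 3. Set $B_l=V\setminus W$ for the remaining index $l$.
> 4. Record $(B_1,\dots,B_m)$. For each block $P$ made by Split and each family $T$ of at most $m-2$ other blocks, also record the partition consisting of the blocks in $T$, a division of $P$ into $m-|T|-1$ nonempty unions of atoms, and the rest of $V$.
>
> Output the recorded partition of least norm.

To compute $R_{ij}$, find for each element the cheapest $j$-set that contains it and avoids $D_{ij}$. Only $n+1$ thresholds can give different results. The total running time is therefore $n^{O(m^6/\epsilon)}$.

The next theorem says that some branch follows any given partition, up to transfers of cost between pairs of blocks.

**Theorem 2.** *Let $(A_1,\dots,A_m)\in\Pi$ have total cost $\sigma$. Put $\delta=\epsilon\sigma/(3m^2)$ and $u_l=f(A_l)+2m\delta$. Along a branch of MergeSplit, start with $w=u$. At each Split with indices $i,j$ and new block $P$, apply the transfer*

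$$(w_i,w_j)\leftarrow\big(w_i+w_j-f(P),\ f(P)\big).$$

*Some branch produces a partition $(B_1,\dots,B_m)\in\Pi$ such that:*

1. *just before each transfer, $f(P)\le\min\{w_i,w_j\}$;*
2. *every union of atoms of such a block $P$ costs at most $f(P)+\delta$;*
3. *at the end, $f(B_l)\le w_l$ for all $l$.*

**Theorem 3.** *For every symmetric norm $N$, MergeSplit approximates Problem N within the factor $(1+\epsilon)\rho(N)$.*

## 3 Mixed Robust/Average Partitioning (Problem M)

**The exact threshold.** Let $\theta_m=\max_{k\in\{2,\dots,m-1\}}(k-1)(m-k)/k$.

**Theorem 4.** *For $m\ge3$ and $0\le\lambda\le1$,*

$$\rho(N_\lambda)=\Big(1-\frac{\theta_m\lambda\bar\lambda}{m\bar\lambda+2\lambda}\Big)^{-1}.$$

*In particular:*

1. *$\rho(N_\lambda)=1$ if and only if $\lambda\in\{0,1\}$.*
2. *$\rho(N_\lambda)\ge\frac15\min\{m/\Lambda,\Lambda\}$.*
3. *For fixed $\lambda<1$, both $\rho(N_\lambda)$ and $\min\{m/\Lambda,\Lambda\}$ tend to $1/\bar\lambda$ as $m\to\infty$.*
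4. *The maximum over $\lambda$ is attained at $\lambda=\sqrt m/(\sqrt m+\sqrt2)$, and equals $\big(\frac{\sqrt2-1}{2}+o(1)\big)\sqrt m$.*

The largest threshold is about $1.05$ for $m=3$, $1.29$ for $m=10$, and $2.64$ for $m=100$. For large $m$ the hardest mixture is close to the average case: a robust weight of order $1/\sqrt m$ raises the threshold from $1$ to order $\sqrt m$.

**Explicit instances.** The effect is also present when $f$ is given explicitly. For a weighted hypergraph, let $f(A)$ be the weight of the hyperedges that meet both $A$ and its complement.

**Theorem 5.** *Let $m=3$ and fix a rational $\lambda\in(0,1)$. Problem M is NP-hard for weighted hypergraph cut functions. Under the Small Set Expansion Hypothesis, it is NP-hard to approximate within any constant below $\rho(N_\lambda)$.*

**Monotone functions.** We now return to the homogeneous setting of [1]. There $f$ is normalized, monotone and submodular, and blocks may be empty. By subadditivity, $(V,\emptyset,\dots,\emptyset)$ is optimal for $\lambda=1$, so we may take $\beta=1$. The robust extreme is hard, so suppose that an $\alpha$-approximate solution to it is supplied for free.

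**Theorem 6.** *In this monotone setting, CombSlbSmp achieves the factor $(\bar\lambda/\alpha+\lambda/\Lambda)^{-1}$. Suppose that $m$ is fixed, $\alpha\ge1$, and $m\alpha/\Lambda$ is an integer at most $m$. Then every smaller constant factor requires exponentially many queries, even for randomized algorithms that are given both extreme solutions.*

## 4 Other Interpolations Between the Extremes

Since the mixture is hard, it is natural to ask which objectives between the maximum and the average remain easy.

Take weights $1=\omega_1\ge\dots\ge\omega_m\ge0$. The *ordered weighted norm* $N_\omega$ multiplies the $i$th largest absolute coordinate by $\omega_i$ and sums the results. Up to scaling, these norms include every $N_\lambda$.

**Theorem 7.** *$\rho(N_\omega)=1$ if and only if at most one weight lies strictly between $0$ and $1$.*

The easy weights are thus $(1,\dots,1,c,0,\dots,0)$. Up to scaling, they give the average cost of the worst $\tau$ blocks, for a real $\tau\in[1,m]$. This tail average is also called conditional value at risk. It runs from the robust case to the average case, and no other ordered weighted norm admits an approximation scheme.

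The $\ell_p$ norms give a third interpolation, and it is hard.

**Theorem 8.** *For $1<p<\infty$ and $m\ge3$, we have $\rho(\ell_p)>1$. For fixed $p$ and $m\to\infty$,*

$$\rho(\ell_p)=(1+o(1))\,\frac{(p-1)^{1-1/p}}{p}\,m^{(p-1)/p^2}.$$

For example, the Euclidean threshold is asymptotic to $m^{1/4}/2$.

## 5 Conclusions

For one symmetric submodular function and a fixed number of nonempty blocks, formula (2) gives the value-oracle threshold of every symmetric norm. The mixed objective of [1] is strictly harder than both of its extremes. Combining exact solutions of the extremes is within a constant factor of the best possible method.

MergeSplit locates the threshold, but its exponent makes it impractical. We leave open whether the threshold can be approached in time $g(m,\epsilon)\,n^{O(1)}$, and whether Theorem 5 extends to $m>3$.

## Appendix

A symmetric submodular function is *posimodular*:

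$$f(X)+f(Y)\ge f(X\setminus Y)+f(Y\setminus X).$$

This follows by applying submodularity to $X$ and $V\setminus Y$. Being nonnegative and submodular, $f$ is also subadditive.

### Proof for Theorem 1

Choose a profile and $0<\epsilon<1$ such that

$$\min_tN(y_t)>\rho'(1+\epsilon)N(x). \tag{4}$$

**The instances.** Let $V=U\cup\{z_1,\dots,z_r\}$ with $|U|=n-r$, and let $s=\lfloor|U|/m\rfloor$. Place each element of $U$ independently and uniformly in one of $O_1,\dots,O_k$. Write $a(X)=\sum_{z_j\in X}a_j$, and define

$$g_0(X)=\min\Big\{h,\ a(X)+\frac{h|X\cap U|}{s}\Big\},$$

$$g_O(X)=\min\Big\{h,\ a(X)+h\sum_{i=1}^k\min\Big\{\frac{|X\cap O_i|}{s},\frac{1+\epsilon}{k}\Big\}\Big\}.$$

Give each element of $U$ the weight $b$, and give $z_j$ the weight $\max\{a_j-h,0\}\le b$. Let $e(X)$ be the largest weight in $X$, with $e(\emptyset)=0$. The functions $g_0$, $g_O$ and $e$ are normalized, monotone and submodular.

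For any such function $g$, put $g^\circ(X)=g(X)+g(V\setminus X)-g(V)$. Then $g^\circ$ is normalized, symmetric and submodular, and $0\le g^\circ\le g$. Our instances are

$$f_0=e^\circ+g_0^\circ,\qquad f_O=e^\circ+g_O^\circ.$$

**Claim 1.** *For each fixed $X$, $\Pr[g_O(X)\ne g_0(X)]\le k\exp(-\epsilon^2s/(3k))$.*

Fix $X'\subseteq X\cap U$ of size $\min\{s,|X\cap U|\}$. Each $|X'\cap O_i|$ is binomial with mean at most $s/k$. By the Chernoff bound, all of them are at most $(1+\epsilon)s/k$ except with the stated probability. In that event, the sum in $g_O(X)$ lies between $\min\{1,|X\cap U|/s\}$ and $|X\cap U|/s$. Hence $g_O(X)=g_0(X)$. This argument applies to any positive integers $s$ and $k$.

**Claim 2.** *If every $O_i$ is nonempty, the optimum for $f_O$ is at most $(1+\epsilon)N(x)$.*

Use the blocks $\{z_1\},\dots,\{z_r\},O_1,\dots,O_k$. Since $f_O\le e+g_O$,

$$f_O(\{z_j\})\le\max\{a_j-h,0\}+\min\{h,a_j\}=a_j,\qquad f_O(O_i)\le b+(1+\epsilon)h/k.$$

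**Claim 3.** *Under $f_0$, every partition in $\Pi$ has norm at least $\min_tN(y_t)$.*

Suppose that $t$ blocks miss $U$. Then $t\le r\le m-2$, so at least two blocks meet $U$.

- If a block $A$ meets $U$, so does its complement. Thus $f_0(A)\ge e^\circ(A)=b$.
- If $A$ misses $U$, its complement attains $e(V)=b$ and $g_0(V)=h$. Thus $f_0(A)=e(A)+g_0(A)\ge a_j$ for every $z_j\in A$.
- Some block $A$ contains at least $s$ elements of $U$, so $g_0(A)=h$. Its complement contains at least $t$ of the $z_j$. Thus
$$f_0(A)=b+g_0(V\setminus A)\ge b+\min\{h,a_1+\dots+a_t\}.$$

After a permutation, the cost vector therefore dominates $y_t$.

**Indistinguishability.** Consider an algorithm making at most $Q$ queries. Fix its random choices and run it on $f_0$. Treat its $m$ output blocks as additional queries.

Apply Claim 1 to each queried set, to its complement, and to $V$. Except with probability

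$$3(Q+m)k\exp\big(-\epsilon^2s/(3k)\big)+k(1-1/k)^{|U|},$$

all queries have the same answers under $f_O$ and all $O_i$ are nonempty. In that event the algorithm returns the same partition on $f_O$, with the same block costs. By Claims 2 and 3 and inequality (4), it misses the factor $\rho'$.

Since $s=\Omega(n)$, the exceptional probability is at most $\exp(-cn)$ when $Q\le\exp(cn)$, $c$ is small and $n$ is large. Averaging over the algorithm's random choices gives a fixed $O$ with the required property. ∎

### Proof for Theorem 2

Put $\eta=\delta/(4m^2)$, so that $L\eta\ge2\sigma$. We describe the correct guesses round by round.

For the analysis only, we maintain a partition $(A_l)_{l\in I}$ of $V\setminus W$ into nonempty sets, satisfying

$$f(A_l)\le w_l-2|I|\delta\qquad(l\in I). \tag{5}$$

The given partition satisfies (5) initially. Transfers that obey property 1 keep $w$ nonnegative and preserve its total $\sigma+2m^2\delta\le2\sigma$. Hence $\sum_{l\in I}f(A_l)\le L\eta$ in every round.

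**Step 1: Choosing stable terminals.** For a set $K\subseteq V\setminus W$ meeting every $A_l$, use the terminals $K_l=K\cap A_l$. Let $c_l(K)$ be the least cost of an $l$-set. It is nondecreasing in $K$. It is at most $f(A_l)$, because $A_l$ is an $l$-set.

Start with one element from each $A_l$. As long as adding at most $q$ elements can raise $\sum_lc_l(K)$ by more than $\eta$, add them. This happens at most $L$ times. We end with $|K|\le m+qL$ and

$$c_l(K\cup F)\le c_l(K)+\eta\quad\text{for all }l\in I\text{ and all }F\subseteq V\setminus W\text{ with }|F|\le q. \tag{6}$$

Guess these terminals, and write $c_l=c_l(K)$. The *excess* of an $l$-set $X$ is $\operatorname{ex}(X)=f(X)-c_l\ge0$. Call $X$ *light* if its excess is at most $\eta$.

We use two uncrossing rules.

- **(U1)** If $X,X'$ are $l$-sets, then $X\cup X'$ and $X\cap X'$ are $l$-sets. Each costs at most $f(X')+\operatorname{ex}(X)$.
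- **(U2)** If $X$ is an $l$-set and $X'$ is an $l'$-set with $l'\ne l$, then $X'\setminus X$ is an $l'$-set. It costs at most $f(X')+\operatorname{ex}(X)$.

Rule (U1) follows from submodularity, since both the union and the intersection cost at least $c_l$. Rule (U2) follows from posimodularity, since $X\setminus X'$ is an $l$-set. In particular, excesses at worst add under these operations.

For each ordered pair $i\ne j$, choose an inclusion-minimal set $D_{ij}\subseteq A_i$ that meets every light $j$-set meeting $A_i$. Such a set exists because $A_i$ itself meets all of them.

**Step 2: If every $|D_{ij}|<q$, use Recover.** Take $\tau_{ij}=c_j+\eta$. A light $j$-set that avoids $D_{ij}$ avoids $A_i$, so $R_{ij}\cap A_i=\emptyset$.

For $v\in A_j$, apply (6) with $F=D_{ij}\cup\{v\}$. This gives a light $j$-set that contains $v$ and avoids $D_{ij}$. Thus $A_j\subseteq R_{ij}\subseteq V\setminus W$.

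It follows that $B_j=A_j$ for all $j\in I$, and (5) gives property 3 for these blocks.

**Step 3: Otherwise, construct the atoms.** Choose a pair with $|D_{ij}|\ge q$, and a subset $D\subseteq D_{ij}$ of size $q$.

By minimality, each $v\in D$ has a light $j$-set that meets $D_{ij}$ exactly in $v$. So each $X_v$ in (3) exists and is light. By (6) with $F=D$, the $i$-set $Y$ is light too.

The definition of $X_0$ makes the atoms pairwise disjoint subsets of $Y$. They are nonempty because $v\in Q_v$. Put $Y_0=Y\setminus(X_0\cup Q_D)$. Then $X_0$, $Y_0$ and the atoms are pairwise disjoint.

**Claim 4.** *For every $F\subseteq D$, the set $X_0\cup Q_F$ is a $j$-set and $Y_0\cup Q_F$ is an $i$-set. Both have excess at most $\delta$.*

By (U1) and (U2), $X_0$ is a union of $\binom q2+q$ sets, each a $j$-set of excess at most $2\eta$. Hence

$$X_0\cup Q_F=X_0\cup\bigcup_{v\in F}X_v$$

is a $j$-set of excess at most $q(q+2)\eta$. By (U2),

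$$Y_0\cup Q_F=Y\setminus(X_0\cup Q_{D\setminus F})$$

is an $i$-set of excess at most $(q+1)^2\eta\le\delta$. This proves the claim.

**Step 4: The new block.** Divide $D$ into halves $E,E'$ of size $m-1$, labeled so that $f(Q_E)\le f(Q_{E'})$. Write $P=Q_E$ and $P'=Q_{E'}$. Use Split to set $B_j=P$.

Posimodularity for $X_0\cup P$ and $X_0\cup P'$ gives $f(P)+f(P')\le2c_j+2\delta$. The same argument with $Y_0$ gives $f(P)+f(P')\le2c_i+2\delta$. By (5),

$$f(P)\le\min\{f(A_i),f(A_j)\}+\delta\le\min\{w_i,w_j\}.$$

This is property 1.

For $F\subseteq E$, posimodularity for $P$ and $X_0\cup Q_{E\setminus F}$ gives

$$f(Q_F)+f(X_0)\le f(P)+c_j+\delta.$$

Since $f(X_0)\ge c_j$, property 2 follows. After the transfer, $w_j=f(B_j)$, and this entry never changes again.

**Step 5: Merging.** Let $M=X_0\cup Y_0\cup P\cup P'$. For $l\in I\setminus\{i,j\}$, put $A_l'=A_l\setminus M$. Apply (U2) first with $X_0\cup P$ and then with $Y_0\cup P'$. This gives

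$$f(A_l')\le f(A_l)+2\delta. \tag{7}$$

Next define

$$S_i=\big(A_i\setminus(X_0\cup P)\big)\cup(Y_0\cup P'),\qquad S_j=\big(A_j\setminus(Y_0\cup P)\big)\cup(X_0\cup P').$$

By (U2), (U1) and Claim 4, we have $f(S_i)\le f(A_i)+2\delta$ and $f(S_j)\le f(A_j)+2\delta$. Moreover,

$$S_i\cap S_j=P',\qquad S_i\cup S_j=(A_i\cup A_j\cup M)\setminus P.$$

Set $A_i'=S_i\cup S_j$. Submodularity and $f(P)\le f(P')$ yield

$$f(A_i')\le f(A_i)+f(A_j)-f(P)+4\delta. \tag{8}$$

The sets $A_l'$ for $l\in I\setminus\{j\}$ partition $V\setminus(W\cup P)$. Each contains its terminals, so each is nonempty. Since $|I|$ drops by one, (7) and (8) restore (5) after the transfer.

After at most $m-1$ rounds, either Recover has been used or one index $l$ remains. In the latter case $B_l=V\setminus W=A_l$, and (5) gives property 3. ∎

### Proof for Theorem 3

Apply Theorem 2 to an optimal partition, of norm $\mathrm{OPT}$. If $\sigma=0$, then $w=0$ and $(B_l)$ is optimal. So assume $\sigma>0$. We show that some recorded partition has norm at most

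$$\rho(N)N(u)+\delta N(\mathbf1). \tag{9}$$

If the branch contains no Split, then $w=u$ and $(B_l)$ satisfies (9).

Otherwise, let $P$ be the cheapest block made by Split, and let $b=f(P)$. Relabel the indices so that

$$u_1\le\dots\le u_r<b\le u_{r+1}\le\dots\le u_m.$$

By property 1, each transfer takes two entries that are at least $b$ and leaves two entries that are at least $b$, with the same sum. This has three consequences:

- $r\le m-2$.
- The first $r$ entries take part in no transfer. In particular, $P$ is not among $B_1,\dots,B_r$.
- The other $k=m-r$ entries stay at least $b$ and keep their total.

Consider the profile with this $b$, with $a_l=u_l$ for $l\le r$, and with $h=\sum_{l>r}(u_l-b)$. Its vector $x$ is an average of permutations of $u$, so $N(x)\le N(u)$. By (2), some $t$ satisfies $N(y_t)\le\rho(N)N(u)$.

*Case 1: $a_1+\dots+a_t\ge h$.* Put $y^*=(a_1,\dots,a_r,b^{\times(k-1)},b+h)$. The final vector $w$ is a convex combination of permutations of $y^*$. Also $y^*\le y_t$ coordinatewise. Hence $(B_l)$ has norm at most $N(w)\le N(y^*)\le N(y_t)$.

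*Case 2: $a_1+\dots+a_t<h$.* Consider the partition recorded for $P$ and $T=\{B_1,\dots,B_t\}$. The blocks in $T$ cost at most $a_1,\dots,a_t$. By property 2, each of the $m-t-1$ pieces of $P$ costs at most $b+\delta$.

The last block is nonempty because $t\le m-2$. By symmetry and subadditivity, it costs

$$f(P\cup B_1\cup\dots\cup B_t)\le b+a_1+\dots+a_t.$$

The cost vector is therefore at most $y_t+\delta\mathbf1$. This proves (9) in both cases.

Finally, averaging the optimal cost vector over permutations gives $\mathrm{OPT}\ge(\sigma/m)N(\mathbf1)$. Also $N(u)\le\mathrm{OPT}+2m\delta N(\mathbf1)$ and $\rho(N)\ge1$. So (9) is at most

$$\rho(N)\big(\mathrm{OPT}+3m\delta N(\mathbf1)\big)\le(1+\epsilon)\rho(N)\,\mathrm{OPT}.\qquad∎$$

### Proof for Theorem 4

For $2\le k\le m$, put

$$\gamma_k=\frac{\lambda\bar\lambda\,(1-1/k)(m-k)}{m\bar\lambda+2\lambda}.$$

Since $\gamma_m=0$, we must show that $\rho(N_\lambda)=\max_k(1-\gamma_k)^{-1}$.

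**Upper bound.** Fix a profile. Let

$$G=\min\{h,a_1+\dots+a_r\},\qquad H=\bar\lambda(b+G)+\frac\lambda m\|x\|_1.$$

Then $N_\lambda(y_0)=b$ and $N_\lambda(y_r)\le H$. Since $h\ge G$ and $\|x\|_1\ge kb+2G$,

$$N_\lambda(x)\ge H-\bar\lambda\Big(1-\frac1k\Big)G,\qquad H\ge\Big(\bar\lambda+\frac{\lambda k}m\Big)b+\Big(\bar\lambda+\frac{2\lambda}m\Big)G.$$

Let $\xi=\bar\lambda(1-1/k)/(\bar\lambda+2\lambda/m)$, which lies in $[0,1]$. Eliminating $G$ gives

$$N_\lambda(x)\ge(1-\xi)H+\xi\Big(\bar\lambda+\frac{\lambda k}m\Big)b\ge\Big(1-\xi\lambda\frac{m-k}m\Big)\min\{H,b\}.$$

The last coefficient is $1-\gamma_k$, and $\min\{H,b\}\ge\min_tN_\lambda(y_t)$.

**Lower bound.** For $\lambda=0$, use $\rho\ge1$. For $\lambda>0$ and $2\le k\le m-1$, take

$$a_1=\dots=a_r=1,\qquad h=r=m-k,\qquad b=2+m\bar\lambda/\lambda.$$

For every $t$,

$$N_\lambda(y_t)=\bar\lambda(b+t)+\frac\lambda m\big((m-t)b+2t\big)=b.$$

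The vectors $x$ and $y_r$ have the same sum, and their maxima differ by $(1-1/k)(m-k)$. Thus $N_\lambda(x)=b-\bar\lambda(1-1/k)(m-k)=(1-\gamma_k)b$. This proves the formula and item 1.

**Items 2–4.** We have $\theta_m=m+1-\min_k(k+m/k)$. Taking $k=\lceil\sqrt m\rceil$ for one direction and using $k+m/k\ge2\sqrt m$ for the other gives

$$m-2\sqrt m\le\theta_m\le m-2\sqrt m+1. \tag{10}$$

Let $C=\min\{m/\Lambda,\Lambda\}\le\sqrt m$. Then

$$\frac1{\rho(N_\lambda)}=\frac{m\bar\lambda^2+2\lambda+\lambda\bar\lambda(m-\theta_m)}{m\bar\lambda+2\lambda}\le\frac\Lambda m+\frac2\Lambda+\frac2{\sqrt m}\le\frac5C,$$

which is item 2. Item 3 follows from $\theta_m/m\to1$.

For $0<\lambda<1$, the formula reads $1/\rho(N_\lambda)=1-\theta_m/(m/\lambda+2/\bar\lambda)$. The denominator $m/\lambda+2/\bar\lambda$ has minimum $(\sqrt m+\sqrt2)^2$, attained at the stated $\lambda$. By (10), the value of $1/\rho(N_\lambda)$ there is $(2+2\sqrt2+o(1))/\sqrt m$. This gives item 4. ∎

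### Proof for Theorem 5

Let $b=2+3\bar\lambda/\lambda$. By the preceding proof, $\rho(N_\lambda)=b/(b-\bar\lambda/2)$.

Start with a hypergraph on $U$ whose hyperedges are nonempty and have total weight $1$. Let $\varphi(T)$ be the weight of the hyperedges meeting $T$. Add one new vertex $z$ to every hyperedge. Then add the hyperedge $U$ with weight $b$.

If all three blocks of a partition meet $U$, its objective is at least $b$. Otherwise the blocks are $\{z\}$, $T$ and $T'=U\setminus T$, with costs $1$, $b+\varphi(T)$ and $b+\varphi(T')$. The objective is then

$$b-\bar\lambda\big(1-\max\{\varphi(T),\varphi(T')\}\big)+\frac\lambda3\big(\varphi(T)+\varphi(T')-1\big). \tag{11}$$

The last term is always nonnegative.

For NP-hardness, let the original hyperedges be singletons, weighted in proportion to an instance of Partition. By (11), the optimum is at most $b-\bar\lambda/2$ exactly when the weights split evenly.

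For the gap we use Manurangsi [12, Lemma 4]. It states that, under the Small Set Expansion Hypothesis, for every $\epsilon>0$ it is NP-hard to distinguish the following two cases.

- Some bisection of $U$ has at least a $1/2-\epsilon$ fraction of the hyperedges inside each side.
- Every set of at most $|U|/2$ vertices contains at most an $\epsilon$ fraction of the hyperedges.

Give the hyperedges equal weights. In the first case, both sides of the bisection have $\varphi\le1/2+\epsilon$, so the optimum is at most $b-\bar\lambda/2+\epsilon$. In the second case, the larger of $T$ and $T'$ always has $\varphi\ge1-\epsilon$, so the optimum is at least $b-\epsilon$. The ratio tends to $\rho(N_\lambda)$ as $\epsilon\to0$. ∎

### Proof for Theorem 6

Write $\mathrm{OPT}_\lambda$ for the optimum, and $F$ for the objective attained by CombSlbSmp. The mixed objective is at most the maximum cost, and at most $\Lambda$ times the average cost. So $F\le\alpha\,\mathrm{OPT}_0$ and $F\le\Lambda\,\mathrm{OPT}_1$. Therefore

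$$\mathrm{OPT}_\lambda\ge\bar\lambda\,\mathrm{OPT}_0+\lambda\,\mathrm{OPT}_1\ge(\bar\lambda/\alpha+\lambda/\Lambda)F.$$

For the lower bound, let $k=m\alpha/\Lambda$ and let $n$ be a multiple of $m$. Use the monotone functions $g_0$ and $g_O$ from the proof of Theorem 1, with $V=U$, $h=1$ and $s=\lceil n/\Lambda\rceil$. Put $\nu=n/(ms)$. Then $\nu\le\Lambda/m$, and $\nu\to\Lambda/m$ as $n$ grows.

Under $g_O$, every partition has a block of size at least $n/m$, and that block costs at least $\min\{\nu,1/k\}$. A fixed partition into equal blocks has maximum cost at most $\nu$. It is therefore within $\max\{1,k\nu\}\le\alpha$ of the robust optimum.

Supply this partition together with $(V,\emptyset,\dots,\emptyset)$. Neither depends on $O$.

Under $g_0$, every partition has objective at least $\nu$. Indeed, either some block costs $1$ and the objective is at least $\Lambda/m$, or the average cost is exactly $\nu$. Under $g_O$, the partition $(O_1,\dots,O_k,\emptyset,\dots,\emptyset)$ has objective at most $(1+\epsilon)(\bar\lambda/k+\lambda/m)$.

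Apply Claim 1 and the indistinguishability argument from Theorem 1, with $\epsilon$ small and $n$ large. They show that exponentially many queries are needed for any constant factor below

$$\frac{\Lambda/m}{\bar\lambda/k+\lambda/m}=\Big(\frac{\bar\lambda}\alpha+\frac\lambda\Lambda\Big)^{-1}.\qquad∎$$

### Proof for Theorem 7

Suppose that at most one weight lies in $(0,1)$, and fix a profile.

If $\omega_k=1$, then $N_\omega(y_r)\le N_\omega(x)$. This holds because the $k$ largest entries of $y_r$ sum to at most $kb+h$, and its other entries agree with those of $x$.

If $\omega_k<1$, all later weights are zero. The $k$ largest entries of $x$ are at least $b$, so $N_\omega(y_0)\le N_\omega(x)$. Hence $\rho(N_\omega)=1$.

Conversely, suppose that two weights lie in $(0,1)$. Then $1>\omega_k\ge\omega_{k+1}>0$ for some $2\le k\le m-1$. Take $r=m-k$, $a_1=\dots=a_r=h=1$, and $b$ large. Put $\bar\omega=(\omega_1+\dots+\omega_k)/k<1$.

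For $t\ge1$ we have $y_t\ge y_r$, and $N_\omega(y_r)-N_\omega(x)=1-\bar\omega>0$. For $t=0$,

$$N_\omega(y_0)-N_\omega(x)=(b-1)\sum_{i>k}\omega_i-\bar\omega,$$

which is positive for large $b$. So $\rho(N_\omega)>1$. ∎

### Proof for Theorem 8

All norms in this proof are $\ell_p$ norms.

**Strict inequality.** Take $k=2$, $a_1=\dots=a_r=h=1$, and $b$ large. For $t\ge1$, strict convexity gives $\|y_t\|\ge\|y_r\|>\|x\|$. Also $\|y_0\|/\|x\|\to(m/2)^{1/p}>1$ as $b\to\infty$. Hence $\rho(\ell_p)>1$.

**Upper bound.** Put $C_p=p/(p-1)^{1-1/p}$. For any profile, the weighted AM–GM inequality gives

$$\|x\|\ge k^{1/p}b+k^{1/p-1}h\ge C_p\,b^{1-1/p}h^{1/p}.$$

Let $\Delta=\min_t\|y_t\|-\|x\|$, and assume $\Delta>0$. From $\|y_0\|=m^{1/p}b$ we get $b\ge\Delta m^{-1/p}$. From $\|y_r\|\le\|x\|+h$ we get $h\ge\Delta$. Thus $\|x\|\ge C_p\Delta\,m^{-(p-1)/p^2}$, and

$$\rho(\ell_p)\le1+m^{(p-1)/p^2}/C_p.$$

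**Lower bound.** Take $b=1$, $h=m^{1/p}$, $k=\lceil(p-1)h\rceil$, and every $a_i=(h\ln m)/m$. This is a profile for large $m$.

If $t\ge m/\ln m$, the last entry of $y_t$ is at least $h$. Otherwise $\|y_t\|\ge(m-t)^{1/p}=(1-o(1))h$. On the other hand, since $2-p<1/p$,

$$\|x\|^p\le m^{2-p}(\ln m)^p+k(1+h/k)^p=(1+o(1))\,C_p^{\,p}\,h.$$

Therefore $\rho(\ell_p)\ge(1-o(1))\,h^{1-1/p}/C_p$, which matches the upper bound. ∎
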